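# Bidirectional Inference Counts from Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

For binary restricted Boltzmann machines on labeled forests and even cycles, Ferudun counted the pairs of conditional MAP maps that arise from shared real weights without ties. We give a shorter proof of these counts and of the accompanying realization criterion on forests. A one-edge convexity argument writes the count as an alternating sum of positive-weight counts on spanning subgraphs. With positive weights, a forest contributes a product over its vertex degrees, and an $n$-cycle contributes $6^n-2$. Substitution gives the forest formula, the path recurrence, and the count $(5+\sqrt{31})^n+(5-\sqrt{31})^n-2^{n+1}$ for cycles of even length $n\ge4$.

## 1 The bidirectional count

Fix a finite labeled simple bipartite graph $G$ with edge set $E$. Give each vertex a real bias $b_u$ and each edge a real weight $w_{uv}=w_{vu}$. In the binary restricted Boltzmann machine with these parameters, the most probable state of $u$ given its neighbors is

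$$f_u(z)=\mathbf 1\Big\{b_u+\sum_{v\in N(u)}w_{uv}z_v>0\Big\},\qquad z\in\{0,1\}^{N(u)}.\tag{1}$$

Ties are excluded throughout, so no affine form may vanish at a binary input. Call a tuple $(f_u)$ *realizable* if it arises in this way, and *positive* if it does so with all weights positive. Let $\mathcal B(G)$ and $\mathcal B^+(G)$ be the numbers of realizable and positive tuples. Splitting a tuple along the bipartition gives the two conditional maximum-a-posteriori (MAP) maps, so $\mathcal B(G)$ counts pairs of such maps.

A single function of the form (1) is a *threshold function*. An input is *ignored* if the function does not depend on it, and *essential* otherwise. The function is increasing or decreasing in an essential input according to the sign of its coefficient. This is the *direction* of that input. We call a function *increasing* if it is nondecreasing in every input, and write $I(k)$ for the number of increasing threshold functions of $k$ labeled inputs. Thus $I(0),I(1),I(2)=2,3,6$.

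For $S\subseteq E$, let $G_S$ be the spanning subgraph with edge set $S$, and let $\deg_S u$ be the degree of $u$ in it. Put

$$Z(G)=\sum_{S\subseteq E}2^{|S|}(-1)^{|E\setminus S|}\prod_u I(\deg_S u).\tag{2}$$

We shall prove that $\mathcal B(G)=Z(G)$ on forests, and that $\mathcal B(C_n)=Z(C_n)-2^{n+1}$ for even $n\ge4$.

The one-way count goes back to Cueto, Morton and Sturmfels [1]. The bidirectional counts and the forest criterion are due to Ferudun [2], whose proof is the only earlier one we know. That proof sorts functions by their essential inputs and counts observable signs at every vertex-edge incidence. On a cycle it then topologically sorts a graph of magnitude comparisons and enumerates the signed obstructions. Here Lemma 1 removes the signs once, for all graphs, and the counts need none of those steps. Incidence variables occur only to match (2) with the formula in [2].

We retain, and reprove, two observations from [2]: rescaling along a tree, and the description of two-input functions. The rescaling is the classical diagonal symmetrization of a matrix [5]. Reflecting inputs to make weights positive is standard in threshold logic [3]. The convexity step in Lemma 1 is the one behind deletion and restriction for hyperplane arrangements [6]. No result from these sources is assumed in the proofs.

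## 2 Reduction to positive weights

We use three elementary facts.

**(a)** The parameters realizing a given tuple, or a single function, form an open convex set, since they are defined by finitely many strict linear inequalities. In particular, the coefficients can be taken nonzero.

**(b)** *Reflecting* an input, $z_v\mapsto1-z_v$, negates its coefficient and otherwise alters only the bias. Reflecting an ignored input leaves the function unchanged.

**(c)** A threshold function is increasing if and only if it can be written with positive coefficients. Indeed, a negative coefficient of an increasing function belongs to an ignored input, so (a) and (b) apply. The converse is clear.

**Lemma 1.** *For every $G$,*

$$\mathcal B(G)=\sum_{S\subseteq E}2^{|S|}(-1)^{|E\setminus S|}\,\mathcal B^+(G_S).\tag{3}$$

*Proof.* Suppose some weights are required to be positive, some are required to be zero, and $w_e$ is unconstrained. Let $R$ be the set of tuples realizable under these requirements. Let $R_+$, $R_-$, $R_0$ be the subsets realizable when, in addition, $w_e>0$, $w_e<0$, $w_e=0$.

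Openness gives $R_0\subseteq R_+\cap R_-$, and convexity gives the reverse inclusion. In particular, $R=R_+\cup R_-$. Reflecting the input along $e$ at both endpoints negates $w_e$ and fixes the other weights, so it is a bijection from $R_+$ to $R_-$. Hence

$$|R|=2|R_+|-|R_0|.$$

Apply this identity to each edge in turn. The term in which the weights on $S$ are positive and all others are zero counts the positive tuples of $G_S$. ∎

## 3 Realization and the product formula on forests

**Theorem 2.** *Let $G$ be a forest, with a threshold function $f_u$ on $N(u)$ at each vertex. The tuple is realizable if and only if no edge is essential at both endpoints with opposite directions. If every $f_u$ is increasing, the tuple is positive.*

*Proof.* The condition is necessary, because the shared weight determines both directions.

Conversely, represent each $f_u$ separately with nonzero coefficients. List the vertices so that each has at most one earlier neighbor. In this order, multiply each affine form by a positive number so that its coefficient on the edge to that neighbor has the same absolute value as the neighbor's. The two coefficients on each edge now agree up to sign. Where they differ, one endpoint ignores the edge by hypothesis, and reflecting that input makes them equal.

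If every $f_u$ is increasing, start from positive coefficients, using (c). The scaling alone then gives positive shared weights. ∎

In particular, every forest satisfies

$$\mathcal B^+(G)=\prod_u I(\deg u).\tag{4}$$

To state the count also in the notation of [2], let $M(k)$ be the number of increasing threshold functions of $k$ inputs that are all essential, with $M(0)=2$.

**Theorem 3.** *For every forest $G$,*

$$\mathcal B(G)=Z(G)=\sum_a\prod_u M(k_u)\prod_{e=uv}W_{a_{u,e},a_{v,e}},\qquad W=\begin{pmatrix}1&2\\2&2\end{pmatrix},\tag{5}$$

*where $a$ assigns $0$ or $1$ to each incidence $(u,e)$, $k_u=\sum_{e\ni u}a_{u,e}$, and $W$ is indexed by $\{0,1\}$.*

*Proof.* Every $G_S$ is a forest, so substituting (4) into (3) gives $\mathcal B(G)=Z(G)$.

The second equality is a change of notation. Exactly $\prod_uM(k_u)$ tuples of increasing threshold functions have $a$ as their pattern of essential inputs. The last sum in (5) is therefore the sum, over all such increasing tuples, of

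$$\prod_{e\in E}\big(2-\mathbf 1\{\text{both endpoints ignore }e\}\big).$$

Expand the product, and let $S$ be the set of edges contributing $2$. Since $\prod_uI(\deg_Su)$ increasing tuples ignore all edges outside $S$, the result is (2). ∎

The sum (2) can be evaluated from the leaves. Root each tree. For $s\in\{0,1\}$, let $m_u(s)$ be the sum (2) for the subtree at $u$, with $s$ added to the degree of $u$. According as each child edge lies in $S$ or not, $m_u(s)$ is obtained by expanding

$$x^s\prod_{v\text{ child of }u}\big(2m_v(1)\,x-m_v(0)\big)\tag{6}$$

and replacing each $x^k$ by $I(k)$. The count is the product of $m_r(0)$ over the roots $r$. Given $I(k)$ up to the maximum degree, this takes $O(\sum_u(1+\deg u)^2)$ arithmetic operations.

These values are determined by the numbers $T(k)$ of all threshold functions. The proof of Lemma 1, applied to one function, gives $T(k)=\sum_j\binom kj2^j(-1)^{k-j}I(j)$. Binomial inversion yields the known relation $2^kI(k)=\sum_j\binom kjT(j)$ recorded in [4]. For example, $T(0),\dots,T(3)=2,4,14,104$ give $I(3)=20$.

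## 4 Paths and the two missing cycle tuples

On a path or cycle, record by $s,t\in\{0,1\}$ whether the two edges at a vertex lie in $S$. The vertex contributes $I(s+t)$ to (2), and the second edge contributes $-1$ if $t=0$ and $2$ if $t=1$. The transfer matrix is thus

$$L=\begin{pmatrix}-I(0)&2I(1)\\-I(1)&2I(2)\end{pmatrix}=\begin{pmatrix}-2&6\\-3&12\end{pmatrix}.$$

Its characteristic polynomial is $x^2-10x-6$, with roots $5\pm\sqrt{31}$. For the cycle and the path on $n$ vertices,

$$Z(C_n)=\operatorname{tr}L^n,\qquad Z(P_n)=-(L^n)_{00}.\tag{7}$$

The minus sign cancels the factor $-1$ of the absent closing edge. By Theorem 3 and the Cayley–Hamilton theorem, $p_n=\mathcal B(P_n)$ satisfies

$$p_1=2,\qquad p_2=14,\qquad p_n=10p_{n-1}+6p_{n-2}\quad(n\ge3).$$

**Theorem 4.** *For even $n\ge4$, we have $\mathcal B^+(C_n)=6^n-2$ and*

$$\mathcal B(C_n)=(5+\sqrt{31})^n+(5-\sqrt{31})^n-2^{n+1}.$$

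*Proof.* At a vertex with positive weights $\alpha,\beta$, the weighted input sums are

$$0<\min(\alpha,\beta)\le\max(\alpha,\beta)<\alpha+\beta.$$

Varying the bias gives the two constants, OR and AND, whatever the weights. If $\alpha\ne\beta$, it gives exactly one more function, which copies the input of larger weight.

Number the weights $w_1,\dots,w_n$ cyclically. Each of the $6^n$ increasing tuples therefore requires only a prescribed strict sign of $w_i-w_{i-1}$ at each copying vertex. These $n$ differences can be any reals with sum zero, since adding a constant makes all weights positive. The sum can be made zero exactly when some difference is unconstrained or both signs are prescribed. So just two tuples fail: every vertex copies its predecessor, or every vertex copies its successor. This gives $\mathcal B^+(C_n)=6^n-2$.

All proper spanning subgraphs of $C_n$ are forests. By (4), the sums (3) and (2) differ only at $S=E$, where $6^n-2$ replaces $6^n$. Hence $\mathcal B(C_n)=Z(C_n)-2\cdot2^n$, and (7) finishes the proof. ∎

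The two failing tuples also give the two exceptional families of [2]. A tuple satisfying the direction condition of Theorem 2 becomes increasing when suitable edges are reflected at both endpoints, and such reflections preserve realizability. It is thus realizable unless it comes from one of the two failing tuples. Neither of those is realizable with any signs, because every edge is copied at one endpoint and so must have positive weight. Each has $2^n$ distinct reflections.

## 5 Hand checks and scope

The traces $\operatorname{tr}L^4=12472$ and $\operatorname{tr}L^6=1392832$ give $\mathcal B(C_4)=12440$ and $\mathcal B(C_6)=1392704$, in agreement with [2].

For trees, arms of lengths $1,2,3,4$ contribute to (6) the factors

$$6x-2,\qquad 60x-14,\qquad 636x-152,\qquad 6720x-1604.$$

The three-armed trees with lengths $(4,1,1)$ and $(3,2,1)$ then have counts $3707552$ and $3610352$, again as in [2]. By (4), their positive counts are equal. The difference comes entirely from the degree lists of their proper spanning subgraphs. These checks use no software, and the proofs do not depend on them.

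The contribution of this note is the route through (3) and the positive counts, which we have not seen elsewhere. The theorems it recovers belong to [2]. Lemma 1 holds for every $G$, but we evaluate $\mathcal B^+$ only for forests and cycles. Ties and nonbinary states are not treated. The note was written by an AI system and has not been refereed or machine-checked.
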